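\documentclass[times,sort&compress,3p]{elsarticle}

\usepackage{amsmath,amsfonts,amssymb,amsthm,mathtools,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\mat}[1]{\mathbb{#1}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\e}{\varepsilon}
\newcommand{\leqdef}{\vcentcolon=}

\begin{document}

\begin{frontmatter}

\title{A short proof of the normal local approximation for the Wishart distribution, without Stirling's formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Wishart distribution with many degrees of freedom is close to the symmetric matrix-variate normal distribution that shares its first two moments. Ouimet made this precise with a second-order expansion of the ratio of the two densities, obtained from Stirling's series and Taylor expansions of the logarithm. We give a short proof of the full theorem that uses neither. The log-ratio is expressed exactly through two functions of one real variable. The first has a rational derivative, from which all the trace terms can be read off. The second is shown by Rolle's theorem to be nearly quadratic, which gives the constant term. As an application, we bound the error explicitly on the whole cone of positive definite matrices.
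\end{abstract}

\begin{keyword}
expansion, gamma function, local approximation, matrix-variate normal, Wishart distribution
\MSC[2020]{Primary: 62E20 Secondary: 33B15, 60B20, 62H10}
\end{keyword}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Fix an integer $d\geq 1$. We write $\mathcal{S}^d$ for the real symmetric $d\times d$ matrices and $\mathcal{S}_{++}^d$ for those that are positive definite. The Wishart distribution with $\nu>d-1$ degrees of freedom and scale matrix $\mat{S}\in\mathcal{S}_{++}^d$ has density
\begin{equation}\label{eq:K}
K_{\nu,\mat{S}}(\mat{X})\leqdef
\frac{|\mat{S}^{-1}\mat{X}|^{(\nu-d-1)/2}\exp\big(-\frac12\tr(\mat{S}^{-1}\mat{X})\big)}
{2^{\nu d/2}\,|\mat{S}|^{(d+1)/2}\,\pi^{d(d-1)/4}\prod_{i=1}^d\Gamma\big(\frac{\nu+1-i}{2}\big)},
\quad \mat{X}\in\mathcal{S}_{++}^d.
\end{equation}
Its mean and covariances are matched by the symmetric matrix-variate normal (SMN) distribution with density
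\begin{equation}\label{eq:g}
g_{\nu,\mat{S}}(\mat{X})\leqdef
\frac{\exp\big(-\frac12\tr(\Delta^2)\big)}{2^{d/2}\,\pi^{d(d+1)/4}\,|\sqrt{2\nu}\,\mat{S}|^{(d+1)/2}},
\quad \mat{X}\in\mathcal{S}^d,
\qquad\text{where}\quad
\Delta\leqdef\frac{\mat{S}^{-1/2}(\mat{X}-\nu\,\mat{S})\,\mat{S}^{-1/2}}{\sqrt{2\nu}},
\end{equation}
see \cite[Eq.~(2.5.8)]{GuptaNagar}. When $\mat{S}$ is the identity, this is a shifted and rescaled Gaussian orthogonal ensemble (GOE).

Several authors have compared the two distributions. Jiang and Li \cite{JiangLi} and Bubeck et al.\ \cite{BDER} proved that their total variation distance tends to zero when $d^3/\nu\to0$. R\'acz and Richey \cite{RaczRichey} treated the critical window $\nu\asymp d^3$, and Meyer \cite{Meyer} gave a non-asymptotic version of the argument in \cite{BDER}. A Wasserstein bound was derived through Stein's method by Gaunt and Ouimet \cite{GauntOuimet}. For fixed $d$, Ouimet \cite[Theorem~1]{Ouimet} expanded $K_{\nu,\mat{S}}/g_{\nu,\mat{S}}$ and its logarithm up to an error of order $\nu^{-3/2}$. The density computations in \cite{Meyer,Ouimet,RaczRichey} follow a common route: apply Stirling's formula to each gamma factor in \eqref{eq:K}, expand the resulting logarithms around $\nu/2$, and then apply Taylor's formula in the eigenvalues. Of the three, only \cite{Ouimet} is precise enough to identify the whole $\nu^{-1}$ term.

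Our goal is to give a simpler proof of Ouimet's theorem. It rests on calculus in one variable and on three textbook identities, valid for $x>0$ \cite[Eqs.~5.5.1, 5.5.5 and 5.15.1]{NIST}:
\begin{equation}\label{eq:gamma}
\Gamma(x+1)=x\,\Gamma(x),\qquad
\Gamma\Big(\frac x2\Big)\,\Gamma\Big(\frac{x+1}{2}\Big)=2^{1-x}\sqrt{\pi}\,\Gamma(x),\qquad
(\log\Gamma)''(x)=\sum_{n=0}^{\infty}\frac{1}{(x+n)^2}.
\end{equation}
No asymptotic property of the gamma function is assumed.

Section~\ref{sec:main} states the theorem and explains the idea of the proof. Section~\ref{sec:application} records the explicit error bound that comes with it, and the proofs are in Section~\ref{sec:proofs}.

\begin{remark}[Notation]
The trace and the determinant of a matrix are written $\tr(\cdot)$ and $|\cdot|$. The eigenvalues of $\Delta$ are $\lambda_1\leq\dots\leq\lambda_d$, and $\Lambda\leqdef\max_{1\leq i\leq d}|\lambda_i|$. By $u=\OO_d(v)$ we mean that $|u|\leq Cv$ for all $\nu\geq\nu_0$, where $C$ and $\nu_0$ depend on $d$ alone.
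\end{remark}

\section{Main result}\label{sec:main}

The coefficients of the expansion are the polynomials
\begin{equation*}
P_1\leqdef\frac{\sqrt2}{3}\,\tr(\Delta^3)-\frac{d+1}{\sqrt2}\,\tr(\Delta),
\qquad
P_2\leqdef-\frac12\,\tr(\Delta^4)+\frac{d+1}{2}\,\tr(\Delta^2)-\kappa_d,
\end{equation*}
where
\begin{equation}\label{eq:kappa}
\kappa_d\leqdef\frac{d\,(2d^2+3d-5)}{24}+\frac d6=\sum_{i=1}^d\frac{3i^2-1}{12}.
\end{equation}

\begin{theorem}[Ouimet \cite{Ouimet}]\label{thm:main}
For $\nu>d-1$, $\mat{S}\in\mathcal{S}_{++}^d$ and $\eta\in(0,1)$, define the bulk
\begin{equation*}
B_{\nu,\mat{S}}(\eta)\leqdef\big\{\mat{X}\in\mathcal{S}_{++}^d:\sqrt{2/\nu}\,\Lambda\leq\eta\,\nu^{-1/3}\big\}.
\end{equation*}
The following expansions hold as $\nu\to\infty$, uniformly over $\mat{X}\in B_{\nu,\mat{S}}(\eta)$:
\begin{align}
\log\left(\frac{K_{\nu,\mat{S}}(\mat{X})}{g_{\nu,\mat{S}}(\mat{X})}\right)
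&=\nu^{-1/2}P_1+\nu^{-1}P_2+\OO_d\left(\frac{1+\Lambda^5}{\nu^{3/2}}\right),\label{eq:log.ratio}\\
\frac{K_{\nu,\mat{S}}(\mat{X})}{g_{\nu,\mat{S}}(\mat{X})}
&=1+\nu^{-1/2}P_1+\nu^{-1}\Big(\frac12P_1^2+P_2\Big)+\OO_d\left(\frac{1+\Lambda^9}{\nu^{3/2}}\right).\label{eq:ratio}
\end{align}
\end{theorem}

In \cite{Ouimet}, the implied constants are also allowed to depend on $\eta$, and the square in \eqref{eq:ratio} is written out as
\begin{equation*}
\frac12P_1^2=\frac19\big(\tr(\Delta^3)\big)^2-\frac{d+1}{3}\,\tr(\Delta^3)\,\tr(\Delta)+\frac{(d+1)^2}{4}\big(\tr(\Delta)\big)^2.
\end{equation*}

The idea of the proof is to differentiate before approximating. The log-ratio equals $\sum_{i=1}^d\{\phi(\lambda_i)-G(i)\}$ for two explicit functions $\phi$ and $G$. The large terms of $\phi$ cancel exactly in $\phi'$, which is a quadratic divided by a linear function. This replaces the fourth-order expansion of the log-determinant. For $G$, we treat the index $i$ of the gamma factor as a real variable $s$. Then $G$ and $(3s^2-1)/(12\nu)$ satisfy the same two linear conditions and have almost the same second derivative, so they are almost equal. This one comparison handles all $d$ gamma factors. It replaces Stirling's series and the two auxiliary products that are introduced and expanded separately in \cite{Ouimet}.

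Several ingredients come from earlier work. Up to an affine change of variable, $\phi$ is the function $h$ of \cite[Section~2]{RaczRichey}, whose argument follows \cite{BDER}. The passage from \eqref{eq:log.ratio} to \eqref{eq:ratio} is by exponentiation, as in \cite{Ouimet}. The approximation that we prove for $G$ is itself classical: $(3s^2-1)/12$ is the second Bernoulli polynomial evaluated at $(1-s)/2$, as in the shifted Stirling series \cite[Eq.~5.11.8]{NIST}, and our two linear conditions are the usual normalization of that polynomial. Finally, estimating $\log\Gamma$ by comparison with its mean over a unit interval is a known route to Stirling's formula, developed in general by Marichal and Zena\"idi \cite[Chapter~6]{MarichalZenaidi}.

\section{Application: an explicit error bound}\label{sec:application}

The proof gives an exact expression for the remainder
\begin{equation*}
R\leqdef\log\left(\frac{K_{\nu,\mat{S}}(\mat{X})}{g_{\nu,\mat{S}}(\mat{X})}\right)-\nu^{-1/2}P_1-\nu^{-1}P_2,
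\end{equation*}
so the error can be controlled outside the bulk as well, and with numerical constants.

\begin{proposition}[Error bound on $\mathcal{S}_{++}^d$]\label{prop:explicit}
Let $\nu\geq2(d+1)$ and $\mat{S},\mat{X}\in\mathcal{S}_{++}^d$. Then $m\leqdef\min\{1,1+\sqrt{2/\nu}\,\lambda_1\}$ is positive and
\begin{equation*}
|R|\leq\frac{(2/\nu)^{3/2}}{m}\sum_{i=1}^d\left(\frac{|\lambda_i|^5}{5}+\frac{(d+1)\,|\lambda_i|^3}{6}\right)+\frac{d\,(d+1)^3}{\nu^2}.
\end{equation*}
\end{proposition}

Here the dimension may grow with $\nu$. If $d/\nu\to0$ and $\Lambda/\sqrt d$ stays bounded, which is the scale of the GOE spectrum, then the bound is at most a constant times $d^{7/2}\nu^{-3/2}$. In particular, it tends to zero in the critical window $\nu\asymp d^3$.

\section{Proofs}\label{sec:proofs}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
Let $\nu\geq2(d+1)$ and $\mat{X}\in\mathcal{S}_{++}^d$, and put $a\leqdef\nu/2$, $\e\leqdef a^{-1/2}$ and $p\leqdef(d+1)/2$. The eigenvalues of $\mat{S}^{-1}\mat{X}$ are $\nu\,(1+\e\lambda_i)>0$, and $dp=1+\dots+d$. Hence, after multiplication by $\pi^{d(d-1)/4}|\nu\,\mat{S}|^{p}$, the densities \eqref{eq:K} and \eqref{eq:g} become
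\begin{equation*}
\prod_{i=1}^d\frac{a^a\,(1+\e\lambda_i)^{a-p}\,e^{-a-\lambda_i/\e}}{\Gamma\big(a+\frac{1-i}{2}\big)}
\qquad\text{and}\qquad
\prod_{i=1}^d\frac{a^{i/2}\,e^{-\lambda_i^2/2}}{\sqrt{2\pi}}.
\end{equation*}
Their log-ratio is therefore $\sum_{i=1}^d\{\phi(\lambda_i)-G(i)\}$, where
\begin{alignat*}{2}
\phi(x)&\leqdef(a-p)\log(1+\e x)-\frac x\e+\frac{x^2}{2},&\qquad&x>-1/\e,\\
G(s)&\leqdef\log\Gamma\Big(a+\frac{1-s}{2}\Big)+\frac s2\log a-\Big(a\log a-a+\frac12\log(2\pi)\Big),&&s\in[-1,d].
\end{alignat*}

\emph{The trace terms.} We have $\phi(0)=0$ and, because $a\e=1/\e$,
\begin{equation*}
\phi'(x)=\frac{\e\,(x^2-p)}{1+\e x}=\e\,(x^2-p)-\e^2(x^3-px)+\e^3\,\frac{x^4-px^2}{1+\e x}.
\end{equation*}
Integrate from $0$ to $\lambda_i$ and sum over $i$. The first two terms on the right contribute
\begin{equation}\label{eq:traces}
\e\,\Big\{\frac13\tr(\Delta^3)-p\,\tr(\Delta)\Big\}-\e^2\Big\{\frac14\tr(\Delta^4)-\frac p2\,\tr(\Delta^2)\Big\}
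=\nu^{-1/2}P_1+\nu^{-1}(P_2+\kappa_d).
\end{equation}
By \eqref{eq:kappa} and \eqref{eq:traces}, the remainder is exactly
\begin{equation}\label{eq:R}
R=\e^3\sum_{i=1}^d\int_0^{\lambda_i}\frac{x^4-px^2}{1+\e x}\,\rd x-\sum_{i=1}^dH(i),
\qquad\text{where}\quad H(s)\leqdef G(s)-\frac{3s^2-1}{12\nu}.
\end{equation}

\emph{The constant term.} The identity $\Gamma(a+1)=a\,\Gamma(a)$ gives $H(-1)=H(1)$, so $H'$ has a zero in $[-1,1]$ by Rolle's theorem. The last bracket in the definition of $G$ equals $\int_a^{a+1}\log\Gamma(x)\,\rd x$ (Lemma~\ref{lem:Raabe}), so $\int_{-1}^1H(s)\,\rd s=0$ and $H$ also has a zero in $[-1,1]$. Next, $G''(s)=\sum_{n\geq0}(\nu+1-s+2n)^{-2}$ by \eqref{eq:gamma}. Comparing this sum with the corresponding integrals over $[0,\infty)$ and $[-1,\infty)$, we find, for $s\in[-1,d]$,
\begin{equation*}
\frac{1}{2(\nu+2)}\leq G''(s)\leq\frac{1}{2(\nu-d-1)},
\qquad\text{and so}\qquad
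|H''(s)|=\Big|G''(s)-\frac{1}{2\nu}\Big|\leq\frac{d+1}{\nu^2}.
\end{equation*}
Integrating $H''$ from the zero of $H'$, and then $H'$ from the zero of $H$, yields
\begin{equation}\label{eq:H}
|H(s)|\leq\frac{(d+1)^3}{\nu^2},\quad s\in[-1,d].
\end{equation}

\emph{Conclusion.} Suppose now that $\nu\geq8$ as well, and that $\mat{X}\in B_{\nu,\mat{S}}(\eta)$. Then $\e\Lambda\leq1/2$, so the denominators $1+\e x$ in \eqref{eq:R} are at least $1/2$. Together with \eqref{eq:H}, this gives $R=\OO_d((1+\Lambda^5)\,\nu^{-3/2})$, which is \eqref{eq:log.ratio}.

In the bulk we also have $\delta\leqdef\nu^{-1/2}\max\{1,\Lambda\}^3\leq1$. The quantities $u\leqdef\nu^{-1/2}P_1$, $v\leqdef\nu^{-1}P_2$ and $R$ are $\OO_d(\delta)$, $\OO_d(\delta^2)$ and $\OO_d(\delta^3)$, respectively. In particular their sum is bounded, and
\begin{equation*}
e^{u+v+R}=1+u+\Big(\frac{u^2}{2}+v\Big)+\OO_d(\delta^3).
\end{equation*}
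Since $\delta^3\leq(1+\Lambda^9)\,\nu^{-3/2}$, this is \eqref{eq:ratio}.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:explicit}]
The inequality $1+\e\lambda_1>0$, the identity \eqref{eq:R} and the bound \eqref{eq:H} were obtained for all $\nu\geq2(d+1)$ and $\mat{X}\in\mathcal{S}_{++}^d$. For $x$ between $0$ and $\lambda_i$, we have $1+\e x\geq m$, so the integrand in \eqref{eq:R} is at most $(x^4+px^2)/m$ in absolute value. Integrating this bound and applying \eqref{eq:H} gives the claim.
\end{proof}

\appendix

\section{Technical computations}

The integral below is due to Raabe. Its standard evaluation is included so that the proof of Theorem~\ref{thm:main} uses nothing about the gamma function beyond \eqref{eq:gamma}.

\begin{lemma}\label{lem:Raabe}
For every $a>0$, we have $\int_a^{a+1}\log\Gamma(x)\,\rd x=a\log a-a+\frac12\log(2\pi)$.
\end{lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:Raabe}]
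Call the integral $I(a)$. Since $\log\Gamma(x)=\log\Gamma(x+1)-\log x$, the function $I$ is finite and continuous on $[0,\infty)$, and $I'(a)=\log a$ for $a>0$. Thus $I(a)=a\log a-a+I(0)$. Taking logarithms in the second identity of \eqref{eq:gamma} and integrating over $(0,1)$ gives $2I(0)=\frac12\log(2\pi)+I(0)$.
\end{proof}

\section{Acronyms}

\begin{tabular}{ll}
GOE & Gaussian orthogonal ensemble\\
SMN & symmetric matrix-variate normal
\end{tabular}

\end{document}
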